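\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Corollary]{cor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EQ}{\mathrm{EQUI}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\T}{\mathcal{T}}

\title{When Should Identical Parallel Jobs Be Treated Equally?\\ A Sharp Threshold for the Optimality of EQUI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler for parallelizable jobs can spread its servers out, which is efficient, or concentrate them, which finishes some job early. Suppose that all jobs are present at time 0 and follow the speedup function $s(k)=k^p$, with $0<p<1$. If sizes are known, the optimal policy, heSRPT, treats even identical jobs unequally. We ask how uncertain the sizes must be before equal treatment becomes optimal.

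Let the sizes be unknown and i.i.d., with a positive hazard rate $h$. We prove that equal sharing (EQUI) exactly minimizes expected flow time, for every number of jobs, whenever $h(x)x^{1-\beta^*}$ is non-increasing, where
\[
\beta^*=\frac{\log(1+1/p)}{\log(1+p)} .
\]
This allows increasing hazard rates, for which equal sharing is a poor choice on a single server. The exponent is sharp: for Weibull sizes of any shape above $\beta^*$, EQUI loses a constant factor once there are many jobs. If a job of size $x$ has a non-increasing weight $w(x)$, then EQUI is optimal whenever $w(x)h(x)x^{1-1/p}$ is non-increasing. This exponent is sharp over the class of such weights, and it gives a sufficient condition for mean slowdown.

Finally, for mean flow time, we find the optimal policy for two Weibull jobs of any shape, and we show that the worst-case price of not knowing the sizes is exactly $(1+p)(1-p)^{1-p}$.
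\end{abstract}

\section{Introduction}

A data center often receives a batch of similar parallelizable jobs, such as training runs of one model with different parameters. Each job speeds up when it is given more servers, but less than proportionally. The operator knows roughly how large the jobs are, but cannot tell which one will finish first. The obvious policy is EQUI, which divides the servers equally among the unfinished jobs.

Berg, Vesilo and Harchol-Balter \cite{BVH} showed that the obvious policy is wrong when sizes are known. Their optimal policy, heSRPT, splits the system $75/25$ between two \emph{identical} jobs with speedup $\sqrt{k}$. On the other hand, EQUI is optimal when sizes are unknown and exponentially distributed \cite{BDH}. In both cases the jobs look the same to the scheduler. Somewhere between exponential and deterministic sizes, the optimal policy must stop respecting this symmetry.

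This paper locates the point where that happens. On a single server, equal sharing stops being optimal as soon as the hazard rate increases. We find that a sublinear speedup protects EQUI well past that point, and that the protection ends at an explicit threshold.

\subsection*{Our Model}

We use the model of \cite{BVH}, except that sizes are hidden. There are $M$ jobs, all present at time 0, and $N$ servers, which form a divisible resource. A job holding $k$ servers is served at rate $k^p$, where $0<p<1$. Changing $N$ only rescales time, so we set $N=1$. Throughout, $q=1/p$.

At time $t$, job $i$ holds a share $\theta_i(t)\ge0$, where $\sum_i\theta_i(t)\le1$ and finished jobs hold nothing. Its \emph{age} is $a_i(t)=\int_0^t\theta_i(u)^p\,du$. It departs at the time $T_i$ when its age reaches its size $X_i$. Write $a_A(t)$ for the vector of ages of a set $A$ of jobs. The vector of service rates has $\ell_q$ norm at most 1, so
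\begin{equation}\label{eq:speed}
\|a_A(t'')-a_A(t')\|_q\le t''-t' \qquad\text{for } t'\le t''.
\end{equation}

The sizes are i.i.d.\ copies of a finite random variable $X$ with
\[
\bar G(x)=\Pr(X>x)=\exp\Bigl(-\int_0^x h\Bigr)>0,
\]
where the \emph{hazard rate} $h$ is positive and finite on $(0,\infty)$. The Weibull distribution of \emph{shape} $\beta$ has $\bar G(x)=e^{-x^\beta}$ and $h(x)=\beta x^{\beta-1}$. It is exponential at $\beta=1$ and becomes deterministic as $\beta\to\infty$.

A \emph{blind} policy knows $M$, $p$ and $\bar G$, and observes departures. Formally, it assigns to each size vector, measurably, a schedule that finishes every job. We require that the schedule on $[0,t]$ stays the same if jobs unfinished at time $t$ are given other sizes that exceed their ages at time $t$. A randomized blind policy is a mixture of such policies, so it suffices to prove lower bounds for deterministic ones. ``Optimal'' always means optimal in expectation among blind policies.

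Given a weight function $w:(0,\infty)\to[0,\infty)$, the \emph{weighted flow time} of a policy $P$ is
\[
F^P=\sum_{i=1}^M w(X_i)\,T_i .
\]
As in \cite{BVH}, the weights \emph{favor small jobs} if $w$ is non-increasing. Up to a factor $M$, the choice $w\equiv1$ gives mean flow time and the choice $w(x)=1/x$ gives mean slowdown.

Under EQUI all unfinished jobs have the same age. If $m(x)$ is the number of jobs larger than $x$, then
\begin{equation}\label{eq:equi}
T_i^{\EQ}=\int_0^{X_i}m(x)^p\,dx .
\end{equation}

\subsection*{Why Equal Sharing is Counter-intuitive}

Take $p=0.5$ and two Weibull jobs of shape $2.5$. The hazard rate grows like $x^{1.5}$, so a job that gets ahead becomes more attractive to serve. Under EQUI, the probability that neither job has left by time $t$ is $\exp(-2^{-1/4}t^{2.5})$. If one job gets the whole system, this probability is $\exp(-t^{2.5})$, which is smaller for every $t>0$. Abandoning efficiency altogether thus brings the first departure \emph{earlier}. Nevertheless, EQUI minimizes expected flow time here, and it does so for any number of jobs.

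\subsection*{Why Proving Optimality is Hard}

For exponential sizes, EQUI maximizes the departure rate in every state, and a stochastic comparison of the number of jobs finishes the proof \cite{BDH}. The example above shows that no such comparison can hold in our range. Gittins index theory does not apply directly either, because the total rate of service depends on the allocation. What remains is a control problem whose state is a vector of up to $M$ ages. A local analysis around the equal split would also miss the deviation that decides the threshold, which is to give a few jobs no servers at all until the others have left.

\subsection*{Contributions}

\begin{itemize}
\item In Sections \ref{sec:game}--\ref{sec:flow} we prove that EQUI minimizes expected flow time when $h(x)x^{1-\beta^*}$ is non-increasing. The main tool is a convex potential function of the ages, which bounds the parallel system from below by a mixture of single-server systems.
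\item In Section \ref{sec:weighted} we prove optimality for weights that favor small jobs when $w(x)h(x)x^{1-1/p}$ is non-increasing. This covers mean slowdown when $h(x)/x^{1/p}$ is non-increasing.
\item In Section \ref{sec:sharp} we show that neither exponent, $\beta^*$ or $1/p$, can be raised in these statements.
\item In Section \ref{sec:disc} we solve the flow time problem for two Weibull jobs, and we find the exact worst-case ratio between the flow times of EQUI and heSRPT.
\end{itemize}

\section{Prior Work}

The closest work is by Berg, Dorsman and Harchol-Balter \cite{BDH}. They prove that EQUI minimizes mean response time for exponential sizes, Poisson arrivals and a common concave speedup function. They observe that, with arrivals, this fails for other distributions, and they leave general distributions open. Our results allow a large class of distributions, but assume a single batch and a power-law speedup. We know of no earlier exact optimality result in this model for unknown sizes with an increasing hazard rate.

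For known sizes, \cite{BVH} derives heSRPT, and Li, Ju, Eryilmaz and Shroff \cite{LJES} extend the solution to general concave speedup functions. Li, Harchol-Balter and Berg \cite{LHB} give mean field optimal policies for arriving jobs. They use techniques related to the Gittins index, but their sizes are also known.

The queueing community has studied the single-server case, $p=1$, in depth. There EQUI coincides on a batch with the foreground-background policy (FB), which serves the youngest jobs. Righter and Shanthikumar \cite{RS} show that FB is stochastically optimal when $h$ is non-increasing, and Feng and Misra \cite{FM} extend mean optimality to slowdown. In the M/G/1 queue, FB minimizes mean response time exactly when $h$ is non-increasing \cite{AAR}. Aalto and Scully \cite{AS} show that the corresponding condition for mean slowdown is that $h(x)/x$ is non-increasing. Our conditions reduce to these two at $p=1$. Our Lemmas \ref{lem:swap} and \ref{lem:single} are versions of the classical interchange argument and of the result of \cite{RS}. Weber \cite{Weber} treats monotone hazard rates on parallel machines, where a job cannot use more than one machine.

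The algorithms community has studied equal sharing through competitive analysis. For a batch on one server its ratio is 2, which is best possible \cite{MPT}. Edmonds \cite{Edm} extends the analysis to speedup curves, and J\"ager, Lindermayr and Zondervan \cite{JLZ} study proportional fairness, which generalizes EQUI, over rate polytopes. For a batch with speedup $k^p$, Vaze and Nair \cite{VN} bound the ratio of EQUI by $(2-p)/(1-p)$. Theorem \ref{thm:price} gives its exact value.

\section{Overview of Our Results}

Our main theorem limits how quickly the hazard rate may grow.

\begin{restatable}[Mean Flow Time]{thm}{thmflow}\label{thm:flow}
Let $\beta^*=\log(1+1/p)/\log(1+p)$. If $h(x)x^{1-\beta^*}$ is non-increasing, then for every $M$, EQUI minimizes $\E\sum_iT_i$ among blind policies.
\end{restatable}

The hypothesis says that $X^{\beta^*}$ has a non-increasing hazard rate. The exponent $\beta^*$ tends to 1 as $p\to1$ and to infinity as $p\to0$. At $p=0.5$ it is about $2.71$.

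When weights favor small jobs, the scheduler does not know the weights either. An old job is then known to be less valuable, which can offset a growing hazard rate.

\begin{restatable}[Weighted Flow Time]{thm}{thmweighted}\label{thm:weighted}
If $w$ and $w(x)h(x)x^{1-1/p}$ are both non-increasing, then for every $M$, EQUI minimizes $\E F^P$ among blind policies. In particular, EQUI minimizes expected mean slowdown if $h(x)/x^{1/p}$ is non-increasing.
\end{restatable}

Both exponents are best possible.

\begin{restatable}[Sharpness]{thm}{thmsharp}\label{thm:sharp}
Let the sizes be Weibull of shape $\beta$. Suppose that either
\begin{itemize}
\item[(a)] $\beta>\beta^*$ and $w\equiv1$, or
\item[(b)] $\beta>1/p$ and $w(x)=\one\{x\le d\}$, where $d>0$ is small enough.
\end{itemize}
Then there is an $\varepsilon_0>0$ such that, for all large $M$, some blind policy $P$ has $\E F^P\le(1-\varepsilon_0)\,\E F^{\EQ}$.
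\end{restatable}

Substituting $h(x)=\beta x^{\beta-1}$ in these three theorems gives the following.

\begin{cor}[Weibull Sizes]\label{cor:weibull}
For Weibull sizes of shape $\beta$, EQUI is optimal for every $M$
\begin{itemize}
\item for mean flow time, if and only if $\beta\le\beta^*$;
\item for all weights that favor small jobs at once, if and only if $\beta\le1/p$;
\item for mean slowdown, if $\beta\le1+1/p$.
\end{itemize}
\end{cor}

With two Weibull jobs we can follow the optimal policy all the way to the deterministic case.

\begin{restatable}[Two Jobs]{thm}{thmtwo}\label{thm:two}
Let $M=2$, let $w\equiv1$, and let the sizes be Weibull of shape $\beta$. Let $\theta^*\in[1/2,1]$ minimize
\[
\Lambda(\theta)=\frac{2-\theta^p-(1-\theta)^p}{\bigl(\theta^{p\beta}+(1-\theta)^{p\beta}\bigr)^{1/\beta}} .
\]
It is optimal to use the fixed split $(\theta^*,1-\theta^*)$ until the first departure and then give the remaining job everything. The optimal expected total flow time is $(2+\Lambda(\theta^*))\,\E X$.
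\end{restatable}

Our last result compares blind policies with heSRPT, which sees the sizes.

\begin{restatable}[The Price of Unknown Sizes]{thm}{thmprice}\label{thm:price}
Let $w\equiv1$ and $R=(1+p)(1-p)^{1-p}$. For every size vector, $F^{\EQ}\le R\,F^{\mathrm{heSRPT}}$. If $\E X<\infty$, then $\E F^{\EQ}/\E F^{\mathrm{heSRPT}}\to R$ as $M\to\infty$. No blind policy, even a randomized one, has a worst-case ratio below $R$ over all $M$ and all size vectors.
\end{restatable}

\section{Minimizing Expected Weighted Flow Time}

\subsection{The Quantum Game}\label{sec:game}

Both optimality proofs compare a policy with a discrete game in which one job is served at a time. Fix $\beta\ge1$ and $\delta>0$, and write
\[
Y_i=X_i^\beta,\qquad y_i(t)=a_i(t)^\beta .
\]
The hazard rate of $Y_i$ at the point $x^\beta$ is $h(x)x^{1-\beta}/\beta$. Give each job a \emph{target} $Z_i\in(0,Y_i]$ with unbounded support, so that the pairs $(X_i,Z_i)$ are i.i.d.

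In the \emph{quantum game}, each job has a \emph{level} $\ell_i$, initially $\delta$. Job $i$ is \emph{open} if $\ell_i<Z_i$ and \emph{closed} otherwise. The player sees the pair $(X_i,Z_i)$ of every closed job. In one \emph{step}, the player picks an open job and adds $\delta$ to its level. \emph{Round robin} is the strategy that always picks an open job of lowest level.

The \emph{state} is the set of open jobs together with their levels, and $\sigma_L$ is the state after $L$ steps. The empty state is absorbing. Given the history, the open targets are independent, and each is conditioned only on exceeding its level. Hence a step on job $i$ closes it with probability
\[
\eta(\ell_i)=\Pr(Z_i\le\ell_i+\delta\mid Z_i>\ell_i).
\]
For a function $c$ on states, let $\T_ic(\sigma)$ be the expected value of $c$ after a step on job $i$ from state $\sigma$.

\begin{lem}\label{lem:swap}
Let $c\ge0$ be a function on states. Suppose that in every nonempty state, every open job of lowest level minimizes $\T_ic$. Then round robin minimizes $\E\,c(\sigma_L)$ for every $L$.
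\end{lem}

\begin{proof}
The optimal values satisfy $V_0=c$ and $V_{L+1}=\min_i\T_iV_L$. We show by induction on $L$ that every lowest job $i$ attains this minimum. The case $L=0$ is the hypothesis. Let $L\ge1$, and let $j$ be another open job. After a step on $j$, job $i$ is still lowest. Steps on different jobs commute, so
\[
\T_jV_L=\T_j\T_iV_{L-1}=\T_i\T_jV_{L-1}\ge\T_iV_L .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:shadow}
Every deterministic blind policy has a \emph{shadow} strategy in the game, whose steps carry times $t_1\le t_2\le\cdots$, such that both before and after step $r$,
\[
\ell_i\le\min(y_i(t_r),Z_i)+\delta\ \text{ for every job},\qquad y_i(t_r)\le\ell_i\ \text{ for every open job}.
\]
\end{lem}

\begin{proof}
Let $t_r$ be the first time at which some currently open job has $y_i(t)=\ell_i$, and step on that job, breaking ties by index. This time exists because $\ell_i<Z_i\le Y_i$ and the policy finishes every job. The player can compute it. Indeed, the sizes of closed jobs are known. Open jobs are unfinished at time $t_r$, so by blindness the schedule on $[0,t_r]$ is the same for all values of their sizes with $Y_i>\ell_i$.

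The second inequality holds by the choice of $t_r$. The first holds because each job received its current level at a time, possibly 0, when $y_i=\ell_i-\delta<Z_i$.
\end{proof}

For a given policy, define
\[
K(t)=\#\{i:y_i(t)<Z_i\},\qquad U(t)=\sum_i\min(y_i(t),Z_i).
\]
For $1\le k\le M$, let $W_k$ be the value of $U$ when $K$ first falls below $k$. One can view $W_k$ as the work a single server has done when fewer than $k$ jobs of sizes $Z_i$ remain.

\begin{lem}\label{lem:single}
If $Z_i$ has a non-increasing hazard rate, then $\E W_k^P\ge\E W_k^{\EQ}$ for every blind policy $P$ and every $k$.
\end{lem}

\begin{proof}
Let $c$ be the indicator that at least $k$ jobs are open. Since $\eta$ is non-increasing, Lemma \ref{lem:swap} applies. Let $\hat W_k$ be the sum of all $M$ levels when fewer than $k$ jobs are first open. Then $\hat W_k=M\delta+\delta\sum_{L\ge0}c(\sigma_L)$, so round robin minimizes $\E\hat W_k$.

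Consider the shadow of $P$. Any step taken with at least $k$ open jobs has $K(t_r)\ge k$. Applying Lemma \ref{lem:shadow} to the last such step, if there is one, gives $\hat W_k\le W_k^P+M\delta$.

Now consider round robin, and let $Z_{[k]}$ be the $k$th largest target. When fewer than $k$ jobs are open, some job has level at least $Z_{[k]}$. Every open job then has level at least $Z_{[k]}-\delta$, and every closed job has level at least $Z_i$. Hence
\[
\hat W_k\ge\sum_i\min(Z_i,Z_{[k]})-M\delta=W_k^{\EQ}-M\delta .
\]
Therefore $\E W_k^{\EQ}\le\E W_k^P+2M\delta$. Let $\delta\to0$.
\end{proof}

\subsection{The Potential Function}\label{sec:potential}

In this subsection and the next, $\beta=\beta^*$ and $\alpha=1/\beta$. Note that $0<\alpha<1$.

For Weibull sizes of shape $\beta$, the cumulative hazard of a set $S$ of jobs is $\sum_{i\in S}a_i^\beta$. Its value at the first departure from $S$ is a unit exponential under every policy. This suggests building a potential from such sums. Meanwhile, EQUI with $n$ jobs accrues flow time $n^{1+p}$ per unit of age, and the potential should match that rate.

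We therefore let $\gamma_1,\gamma_2,\dots$ be the unique numbers such that
\begin{equation}\label{eq:gamma}
\sum_{S}\gamma_{|S|}=n^{1+p}\qquad\text{for all }n\ge1 .
\end{equation}
Here and below, $S$ ranges over the nonempty subsets of $\{1,\dots,n\}$. For $v\in[0,\infty)^n$, define
\[
\Psi(v)=\sum_S\gamma_{|S|}\Bigl(\frac1{|S|}\sum_{i\in S}v_i^\beta\Bigr)^{\alpha}.
\]
The function $\Psi$ is positively homogeneous, and $\Psi(b,\dots,b)=n^{1+p}b$. The $\gamma_k$ have mixed signs, so we first rewrite $\Psi$ in a positive form. Put
\[
g(n)=\sum_S\gamma_{|S|}|S|^{-\alpha},\qquad g(0)=0,\qquad \lambda_k=g(k)-g(k-1),\qquad\lambda_0=0 .
\]

\begin{lem}\label{lem:convex}
We have $0<\lambda_1\le\lambda_2\le\cdots$. Let $\xi_1,\dots,\xi_n$ be independent unit exponentials, and let $K_\mu=\#\{i:\xi_i>\mu v_i^\beta\}$. Then
\begin{equation}\label{eq:rep}
\Psi(v)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\bigl(g(n)-\E g(K_\mu)\bigr)\mu^{-1-\alpha}\,d\mu .
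\end{equation}
Moreover, $\Psi$ is convex, and hence subadditive.
\end{lem}

\begin{proof}
Applying \eqref{eq:gamma} to a random subset gives $\E[\Bin(n,z)^{1+p}]=\sum_S\gamma_{|S|}z^{|S|}$. Therefore
\[
g(n)=\frac1{\Gamma(\alpha)}\int_0^\infty\E\bigl[\Bin(n,e^{-t})^{1+p}\bigr]\,t^{\alpha-1}dt .
\]
Taking differences, with $B_t\sim\Bin(k-1,e^{-t})$,
\[
\lambda_k=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-t}\,\E\bigl[(B_t+1)^{1+p}-B_t^{1+p}\bigr]\,t^{\alpha-1}dt .
\]
This is positive, and it is non-decreasing in $k$ because $x^{1+p}$ is convex.

In the same way, $\E g(K_\mu)=\sum_S\gamma_{|S|}|S|^{-\alpha}\exp(-\mu\sum_{i\in S}v_i^\beta)$. Now \eqref{eq:rep} follows from the identity $y^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-\mu y})\mu^{-1-\alpha}d\mu$.

Finally, $g(n)-g(K_\mu)=\sum_{k=1}^n\lambda_k\one\{K_\mu<k\}$. The event $K_\mu<k$ says that $\mu^{-\alpha}$ is at most the $k$th smallest of the numbers $v_i\xi_i^{-\alpha}$. Integrating over $\mu$ and using the rearrangement inequality gives
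\[
\Psi(v)=\frac1{\Gamma(1-\alpha)}\,\E\max_\pi\sum_{i=1}^n\lambda_{\pi(i)}\,\xi_i^{-\alpha}\,v_i ,
\]
where $\pi$ ranges over permutations. This is an average of maxima of linear functions of $v$.
\end{proof}

Our next goal is the bound $\Psi(v)\le n\|v\|_q$, which says that the potential never grows faster than flow time accrues. The following lemma handles the signs of the $\gamma_k$ for all $n$ at once.

\begin{lem}\label{lem:race}
For $\rho\in(0,\infty)^n$, define
\[
\Theta(\rho)=\sum_S\gamma_{|S|}\frac{|S|}{\sum_{i\in S}\rho_i},\qquad
I(\rho)=(1+p)\int_0^\infty\Bigl(\sum_{i=1}^ne^{-\rho_it}\Bigr)^{1+p}dt .
\]
Then $\Theta(\rho)\ge I(\rho)$.
\end{lem}

\begin{proof}
We use induction on $n$. For $n=1$ both sides equal $1/\rho_1$. Let $n\ge2$, write $\rho_{-i}$ for $\rho$ with coordinate $i$ deleted, and put $d_n=n^{1+p}-(n-1)^{1+p}$. By \eqref{eq:gamma}, $\sum_{S\ni i}\gamma_{|S|}=d_n$. Hence
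\[
\sum_i\rho_i\bigl(\Theta(\rho)-\Theta(\rho_{-i})\bigr)=\sum_S\gamma_{|S|}|S|=nd_n .
\]
It suffices to show that
\begin{equation}\label{eq:sub}
\sum_i\rho_i\bigl(I(\rho)-I(\rho_{-i})\bigr)\le nd_n ,
\end{equation}
for then $(\sum_i\rho_i)(\Theta-I)(\rho)\ge\sum_i\rho_i(\Theta-I)(\rho_{-i})\ge0$.

Let $z_i(t)=e^{-\rho_it}$ and $\phi=\sum_iz_i$. The function
\[
\chi(x)=\frac{1-(1-x)^{1+p}}{x}=(1+p)\int_0^1(1-ux)^p\,du
\]
is concave and decreasing on $(0,1]$, and $\phi^{1+p}-(\phi-z_i)^{1+p}=z_i\phi^p\chi(z_i/\phi)$. So the left side of \eqref{eq:sub} equals
\[
(1+p)\int_0^\infty\phi^p\sum_i(-\dot z_i)\,\chi(z_i/\phi)\,dt .
\]
Bound $\chi$ above by its tangent at $1/n$. With $Q=\frac12(\sum_iz_i^2-\phi^2/n)$, so that $\dot Q=\sum_i\dot z_i(z_i-\phi/n)$, the resulting upper bound is
\[
\chi(1/n)\,n^{1+p}+(1+p)\chi'(1/n)\int_0^\infty\phi^{p-1}(-\dot Q)\,dt .
\]
The first term equals $nd_n$. For the second, note that $Q\ge0$, that $Q(0)=0$, and that $\phi^{p-1}Q\le\phi^{1+p}\to0$ as $t\to\infty$. Integration by parts turns the integral into $\int Q\,d(\phi^{p-1})$, which is nonnegative because $\phi^{p-1}$ increases with $t$. Since $\chi'(1/n)<0$, this proves \eqref{eq:sub}.
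\end{proof}

The value of $\beta^*$ enters only through the next inequality, which is tight at both $r=0$ and $r=1$.

\begin{restatable}{lem}{lemscalar}\label{lem:scalar}
For $\beta=\beta^*$ and all $r\ge0$,
\[
\Bigl(\frac{r^\beta+p}{1+p}\Bigr)^{1/\beta}\le\frac{1+p\,r^q}{1+p}.
\]
\end{restatable}

\begin{proof}
See Appendix \ref{app:scalar}.
\end{proof}

\begin{lem}\label{lem:bound}
For every $n$ and every $v\in[0,\infty)^n$, we have $\Psi(v)\le n\|v\|_q$.
\end{lem}

\begin{proof}
For $b>0$, convexity gives $\phi^{1+p}\ge(1+p)(ne^{-bt})^p\phi-p(ne^{-bt})^{1+p}$ for all $\phi\ge0$. Inserting this in Lemma \ref{lem:race} yields
\[
\Theta(\rho)\ge n^p\sum_i\Bigl[\frac{(1+p)^2}{\rho_i+pb}-\frac pb\Bigr].
\]
Take $\rho_i=v_i^\beta+\zeta$ and $b=1+\zeta$, where $\zeta>0$. The result says that
\begin{equation}\label{eq:phi}
\sum_S\gamma_{|S|}\,\varphi\Bigl(\frac1{|S|}\sum_{i\in S}v_i^\beta\Bigr)\le n^p\sum_i\Bigl[(1+p)\,\varphi\Bigl(\frac{v_i^\beta+p}{1+p}\Bigr)-p\,\varphi(1)\Bigr]
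\end{equation}
for $\varphi(y)=-1/(y+\zeta)$. By \eqref{eq:gamma}, inequality \eqref{eq:phi} is an equality when $\varphi$ is constant. It therefore holds for $\varphi(y)=1-\zeta/(y+\zeta)=y/(y+\zeta)$. Since
\[
y^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{y}{y+\zeta}\,\zeta^{\alpha-1}d\zeta,
\]
it also holds for $\varphi(y)=y^\alpha$. Lemma \ref{lem:scalar} now gives
\[
\Psi(v)\le n^p\sum_i\bigl(1-p+p\,v_i^q\bigr).
\]
For $v\neq0$ we may scale so that $\sum_iv_i^q=n$. The right side is then $n^{1+p}=n\|v\|_q$.
\end{proof}

\subsection{Optimality for Mean Flow Time}\label{sec:flow}

\thmflow*

\begin{proof}
Fix a deterministic blind policy. The departures cut time into \emph{periods} $[t',t'']$, within each of which the set $A$ of unfinished jobs is constant. By subadditivity, Lemma \ref{lem:bound} and \eqref{eq:speed},
\[
\Psi(a_A(t''))-\Psi(a_A(t'))\le\Psi\bigl(a_A(t'')-a_A(t')\bigr)\le|A|\,(t''-t').
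\]
Let $\Delta$ be the sum of the left side over all periods. Then
\begin{equation}\label{eq:delta}
\sum_iT_i\ge\Delta .
\end{equation}
Under EQUI, the common age grows by $|A|^{-p}(t''-t')$ in a period, so \eqref{eq:delta} is an equality. It remains to show that EQUI minimizes $\E\Delta$.

Let $\xi_1,\dots,\xi_M$ be unit exponentials, independent of each other and of the sizes, and write $\E_\xi$ for the expectation over them alone. For $\mu>0$, use the targets
\[
Z_i=\min(Y_i,\ \xi_i/\mu)
\]
to define $K(t)$, $U(t)$ and $W_k=W_k(\mu)$ as in Section \ref{sec:game}. Inside a period, $K(t)=\#\{i\in A:\xi_i>\mu y_i(t)\}$, which is the variable $K_\mu$ of Lemma \ref{lem:convex} for $v=a_A(t)$. The expectation $\E_\xi g(K(t))$ is multilinear in the probabilities $e^{-\mu y_i(t)}$. Differentiating it gives, for almost every $t$,
\[
-\frac{d}{dt}\E_\xi g(K(t))=\mu\sum_{i\in A}\dot y_i(t)\,\E_\xi\bigl[\one\{\xi_i>\mu y_i(t)\}\,\lambda_{K(t)}\bigr]=\mu\,\E_\xi\bigl[\lambda_{K(t)}\dot U(t)\bigr].
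\]
Also, $\int_0^\infty\lambda_{K(t)}\dot U(t)\,dt=\sum_{k=1}^M(\lambda_k-\lambda_{k-1})W_k(\mu)$. We now apply \eqref{eq:rep} at both ends of each period, sum over the periods and take expectations. All integrands are nonnegative, so Tonelli's theorem gives
\[
\E\Delta=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\sum_{k=1}^M(\lambda_k-\lambda_{k-1})\,\E W_k(\mu)\,\mu^{-\alpha}\,d\mu .
\]
By hypothesis $Y_i$ has a non-increasing hazard rate, and the hazard rate of $Z_i$ exceeds it by the constant $\mu$. By Lemma \ref{lem:single}, EQUI minimizes every $\E W_k(\mu)$. The coefficients $\lambda_k-\lambda_{k-1}$ are nonnegative, so EQUI minimizes $\E\Delta$.
\end{proof}

\subsection{Optimality for Weights that Favor Small Jobs}\label{sec:weighted}

We now play the quantum game with $\beta=q$ and $Z_i=Y_i$. This choice makes $(\sum_{i\in A}y_i)^p$ equal to $\|a_A\|_q$, so its increments are lower bounds on elapsed time.

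Let $Y=X^q$, let $\tilde h$ be its hazard rate, and let $\tilde w(y)=w(y^p)$. The hypothesis of Theorem \ref{thm:weighted} says that $\tilde w$ and $\tilde w\tilde h$ are non-increasing. For a level $\ell$, define
\[
\bar w(\ell)=\E[\tilde w(Y)\mid Y>\ell],\qquad \hat w(\ell)=\E[\tilde w(Y)\mid \ell<Y\le\ell+\delta].
\]
Levels are positive multiples of $\delta$, so both quantities are finite. Both are non-increasing in the level, and $\bar w\le\hat w$.

\begin{restatable}{lem}{lemmono}\label{lem:mono}
If $\tilde w$ and $\tilde w\tilde h$ are non-increasing, then $\eta(\ell)\hat w(\ell)$ is non-increasing in $\ell$.
\end{restatable}

\begin{proof}
See Appendix \ref{app:mono}.
\end{proof}

\thmweighted*

\begin{proof}
Since $T_i\ge X_i$, every policy has infinite cost unless $\E[Xw(X)]<\infty$. We assume this from now on. In a state of the game, put
\[
u_i=\ell_i+q\delta,\qquad u=\sum_{i\text{ open}}u_i,\qquad B=\sum_{i\text{ open}}\bar w(\ell_i),\qquad \tau(u)=(u+\delta)^p-u^p .
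\]
We think of $\tau(u)$ as the duration of the next step, and we define the cost $c=B\,\tau(u)$.

We first check the hypothesis of Lemma \ref{lem:swap}. Consider a state with $n\ge2$ open jobs, and abbreviate $\eta(\ell_i)$, $\bar w(\ell_i)$, $\hat w(\ell_i)$ to $\eta_i$, $\bar w_i$, $\hat w_i$. We have $\bar w_i=\eta_i\hat w_i+(1-\eta_i)\bar w(\ell_i+\delta)$. Therefore
\begin{align*}
\T_ic&=\eta_i(B-\bar w_i)\,\tau(u-u_i)+(1-\eta_i)\bigl(B-\bar w_i+\bar w(\ell_i+\delta)\bigr)\tau(u+\delta)\\
&=\tau(u+\delta)\bigl[B-\eta_i(\hat w_i-b_i)\bigr],
\qquad\text{where }\ b_i=(B-\bar w_i)\Bigl(\frac{\tau(u-u_i)}{\tau(u+\delta)}-1\Bigr).
\end{align*}
Let $i$ be a lowest open job and $j$ any open job. Since $\tau$ is decreasing and $\bar w_j\le\bar w_i$, we have $0\le b_i\le b_j$.

We claim that $b_i\le\hat w_i$. The formula $\tau(u)=\int_0^\delta p(u+x)^{p-1}dx$ shows that $\tau(u')/\tau(u'')\le(u''/u')^{1-p}$ for $0<u'\le u''$. Using $u-u_i\ge(n-1)u_i$ and $\delta\le pu_i$, we get
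\[
\frac{\tau(u-u_i)}{\tau(u+\delta)}\le\Bigl(1+\frac{u_i+\delta}{u-u_i}\Bigr)^{1-p}\le1+\frac{(1-p)(1+p)}{n-1}\le1+\frac1{n-1}.
\]
As $B-\bar w_i\le(n-1)\hat w_i$, the claim follows.

The expression $\eta_i(\hat w_i-b)-\eta_j(\hat w_j-b)$ is affine in $b$. It is nonnegative at $b=0$ by Lemma \ref{lem:mono}, and at $b=\hat w_i$ because $\hat w_j\le\hat w_i$. It is thus nonnegative at $b=b_i$, and
\[
\eta_i(\hat w_i-b_i)\ge\eta_j(\hat w_j-b_i)\ge\eta_j(\hat w_j-b_j).
\]
Hence $\T_ic\le\T_jc$, as required.

Let $\hat T_i$ be the sum of $\tau(u)$ over all steps that begin with job $i$ open. Conditioning on the history before each step gives
\[
\sum_{L\ge0}\E\,c(\sigma_L)=\E\sum_iw(X_i)\hat T_i .
\]
By Lemma \ref{lem:swap}, round robin minimizes this quantity. It remains to compare $\hat T_i$ with real time. Call a maximal run of steps that begin with the same open set an \emph{epoch}. There are at most $M$ epochs, and the values $\tau(u)$ telescope within each.

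Consider the shadow of a deterministic blind policy $P$. Take an epoch with open set $A$, whose first and last steps carry the times $t'$ and $t''$. Put $C=(M(1+q))^p$. By Lemma \ref{lem:shadow}, the inequality $(x+y)^p\le x^p+y^p$ and \eqref{eq:speed}, the total duration of the epoch is at most
\[
\Bigl(\sum_{i\in A}y_i(t'')+M(1+q)\delta\Bigr)^p-\Bigl(\sum_{i\in A}y_i(t')\Bigr)^p\le t''-t'+C\delta^p .
\]
The intervals $[t',t'']$ do not overlap, and those with $i\in A$ end before $T_i^P$. Job $i$ is open initially only if $X_i>\delta^p$. Thus
\[
\hat T_i\le T_i^P+MC\,\delta^p\,\one\{X_i>\delta^p\}.
\]
The variable $w(X)\delta^p\one\{X>\delta^p\}$ is dominated by $Xw(X)$, so its mean tends to 0 with $\delta$. The cost of the shadow is therefore at most $\E F^P+o(1)$.

Now consider round robin. Almost surely the sizes are distinct, say $X_{[1]}>\dots>X_{[M]}$, and we set $X_{[M+1]}=0$. For small $\delta$ the jobs close in order of size, and the epoch with $k$ open jobs has duration
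\[
\bigl(kX_{[k]}^q\bigr)^p-\bigl(kX_{[k+1]}^q\bigr)^p+o(1)=k^p\bigl(X_{[k]}-X_{[k+1]}\bigr)+o(1).
\]
By \eqref{eq:equi}, $\hat T_i\to T_i^{\EQ}$ as $\delta\to0$. Fatou's lemma now gives $\E F^{\EQ}\le\E F^P$.
\end{proof}

\subsection{Beating EQUI Above the Thresholds}\label{sec:sharp}

\thmsharp*

\begin{proof}
We treat both cases together by taking $w(x)=\one\{x\le d\}$, with $d=\infty$ in case (a). Put
\[
J=\int_0^d\bigl(\bar G(x)-\bar G(d)\bigr)\bar G(x)^p\,dx,\qquad H=\bigl(1-\bar G(d)\bigr)\int_0^d\bar G(x)^p\,dx .
\]
By \eqref{eq:equi} and dominated convergence, the expected cost of EQUI on $n$ jobs is
\[
C_n=n\int_0^d\bigl(\bar G(x)-\bar G(d)\bigr)\,\E\bigl[(1+\Bin(n-1,\bar G(x)))^p\bigr]dx=(J+o(1))\,n^{1+p}.
\]

Let $P$ set aside $k=\lfloor\varepsilon M\rfloor$ jobs. It runs EQUI on the other jobs until each has departed or reached age $d$. It then does the same for the $k$ jobs set aside. Finally it completes the remaining jobs, all of which have weight 0. By Jensen's inequality, the first phase has expected length at most $M^p\int_0^d\bar G^p$. This length is independent of the weights of the jobs set aside. Hence $\E F^P\le C_{M-k}+kM^pH+C_k$, and
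\[
\limsup_{M\to\infty}\frac{\E F^P}{\E F^{\EQ}}\le(1-\varepsilon)^{1+p}+\varepsilon\frac HJ+\varepsilon^{1+p}=1-\Bigl(1+p-\frac HJ\Bigr)\varepsilon+o(\varepsilon).
\]
This is below 1 for small $\varepsilon$ provided that $H/J<1+p$.

In case (a), $H/J=(1+1/p)^{1/\beta}$, which is below $1+p$ exactly when $\beta>\beta^*$. In case (b), as $d\to0$ we have $H\sim d^{\beta+1}$ and $J\sim\int_0^d(d^\beta-x^\beta)\,dx$. So $H/J\to1+1/\beta$, which is below $1+p$ exactly when $\beta>1/p$.
\end{proof}

\section{Discussion and Evaluation}\label{sec:disc}

\subsection{Applying the Thresholds}

Table \ref{tab:values} evaluates our bounds. Its last three columns use the values of $p$ that \cite{BVH} fits to benchmark programs.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$p$ & 0.30 & 0.50 & 0.69 & 0.82 & 0.89\\
\hline
Mean flow time, $\beta^*$ (sharp) & 5.59 & 2.71 & 1.71 & 1.33 & 1.18\\
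All weights favoring small jobs, $1/p$ (sharp) & 3.33 & 2.00 & 1.45 & 1.22 & 1.12\\
Mean slowdown, $1+1/p$ (sufficient) & 4.33 & 3.00 & 2.45 & 2.22 & 2.12\\
\hline
Price of unknown sizes, $R$ & 1.013 & 1.061 & 1.175 & 1.337 & 1.483\\
\hline
\end{tabular}
\caption{Weibull shapes up to which EQUI is optimal for every $M$, and the ratio of Theorem \ref{thm:price}.}
\label{tab:values}
\end{table}

The theorems are not limited to Weibull sizes. For a gamma distribution of shape $k\ge1$,
\[
h(x)x^{1-k}=\Bigl(\int_0^\infty(x+u)^{k-1}e^{-u}du\Bigr)^{-1}
\]
is non-increasing. So the first three rows of the table are also sufficient bounds on the gamma shape. For example, with Erlang-2 sizes EQUI minimizes mean slowdown for every $p$, and it minimizes mean flow time whenever $p\le(\sqrt5-1)/2$. Every distribution with a non-increasing hazard rate is covered for all $p$ and all weights that favor small jobs.

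\subsection{Two Jobs of Any Shape}

\thmtwo*

\begin{proof}
Fix a deterministic blind policy. Let $t_1$ be the first departure time and let $a=a(t_1)$. The remaining work takes time at least $X_1+X_2-\|a\|_1$, and $t_1\ge\|a\|_q$ by \eqref{eq:speed}. Writing $a=\|a\|_q\,(\theta^p,(1-\theta)^p)$, and noting that $\Lambda(\theta)=\Lambda(1-\theta)$, we obtain
\[
T_1+T_2\ge X_1+X_2+2\|a\|_q-\|a\|_1\ge X_1+X_2+\Lambda(\theta^*)\,\|a\|_\beta .
\]
Both inequalities are equalities for the stated policy.

By blindness, the ages follow a deterministic path $a^0(t)$ until the first departure. The function $r(t)=\|a^0(t)\|_\beta$ is continuous and non-decreasing, and $\Pr(t_1>t)=\bar G(a^0_1(t))\,\bar G(a^0_2(t))=\bar G(r(t))$. Hence $\|a\|_\beta=r(t_1)$ has the distribution of $X$ under every policy. Taking expectations completes the proof.
\end{proof}

For $p=0.5$ and $\beta\to\infty$, the function $\Lambda$ converges uniformly on $[1/2,1]$ to $(2-\sqrt\theta-\sqrt{1-\theta})/\sqrt\theta$. The unique minimizer of this limit is $\theta=3/4$. Theorem \ref{thm:two} thus connects the even split to the $75/25$ split of heSRPT.

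\subsection{Comparison with heSRPT}

We use the following result of \cite{BVH}. For known sizes $x_1\ge\dots\ge x_M$, the minimum total flow time is attained by heSRPT and equals $\sum_kx_ke_k$, where
\[
e_k=\bigl(k^{1/(1-p)}-(k-1)^{1/(1-p)}\bigr)^{1-p}.
\]

\thmprice*

\begin{proof}
Let $A_n=e_1+\dots+e_n$, with $A_0=0$. Then
\[
F^{\mathrm{heSRPT}}=\int_0^\infty A_{m(x)}\,dx,\qquad F^{\EQ}=\int_0^\infty m(x)^{1+p}\,dx .
\]
We have $e_k=\bigl(\frac1{1-p}\int_{k-1}^kt^{p/(1-p)}dt\bigr)^{1-p}$. Jensen's inequality and monotonicity give
\[
\int_{k-1}^kt^p\,dt\le(1-p)^{1-p}e_k\le k^p .
\]
Summing over $k$ yields $n^{1+p}\le RA_n\le(n+1)^{1+p}$. The left inequality proves the first claim.

For i.i.d.\ sizes, $m(x)\sim\Bin(M,\bar G(x))$, and $\E[(m(x)/M)^{1+p}]\le\bar G(x)$. If $\E X<\infty$, dominated convergence shows that $\E F^{\EQ}/M^{1+p}$ and $R\,\E F^{\mathrm{heSRPT}}/M^{1+p}$ both tend to $\int_0^\infty\bar G^{1+p}$. This proves the second claim.

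Finally, suppose that a blind policy has ratio at most $R'$ on every size vector. Average over exponential sizes, for which EQUI is optimal by Theorem \ref{thm:flow}. The second claim then gives $R'\ge R$.
\end{proof}

Under the hypothesis of Theorem \ref{thm:flow}, with $\E X<\infty$ and many jobs, learning the sizes therefore improves the best achievable mean flow time by the same factor $R$ for every distribution.

\section{Conclusion}

For a batch of jobs with speedup $k^p$ and unknown i.i.d.\ sizes, equal sharing is exactly optimal over a range of distributions that extends well into increasing hazard rates. For Weibull sizes and mean flow time, that range ends at the shape $\log(1+1/p)/\log(1+p)$. Beyond it, a large batch does better by leaving some jobs unserved until the rest have departed. We have not determined the sharp threshold for mean slowdown alone, or the optimal policy above the threshold for more than two jobs.

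\appendix

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

\lemscalar*

\begin{proof}
Let
\[
D(r)=\log\frac{1+pr^q}{1+p}-\frac1\beta\log\frac{r^\beta+p}{1+p}.
\]
Then $D(1)=0$, and $D(0)=0$ by the definition of $\beta^*$. For $r>0$,
\[
D'(r)=\frac{r^{\beta-1}\bigl(p\,r^{q-\beta}+(1-p)r^q-1\bigr)}{(1+pr^q)(r^\beta+p)} .
\]
The bracket in the numerator is a strictly convex function of $\log r$. It vanishes at $r=1$ and, by Rolle's theorem, at some $r_0\in(0,1)$. It is therefore positive on $(0,r_0)$, negative on $(r_0,1)$ and positive on $(1,\infty)$. So $D$ rises from 0, returns to 0 at $r=1$, and rises again. Thus $D\ge0$.
\end{proof}

\section{Proof of Lemma \ref{lem:mono}}\label{app:mono}

\lemmono*

\begin{proof}
Fix two levels $\ell_1<\ell_2$. For $j=1,2$ and $0\le x\le\delta$, let
\[
r_j(x)=\E\bigl[\tilde w(Y)\one\{Y\le\ell_j+\delta\}\bigm|Y>\ell_j+x\bigr],
\]
and write $h_j$ and $w_j$ for the values of $\tilde h$ and $\tilde w$ at $\ell_j+x$. Then $r_j(0)=\eta(\ell_j)\hat w(\ell_j)$, $r_j(\delta)=0$ and $0\le r_j\le w_j$. Each $r_j$ is absolutely continuous, with $r_j'=h_j(r_j-w_j)$ almost everywhere. Hence
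\[
(r_1-r_2)'-h_1(r_1-r_2)=h_2(w_2-r_2)-h_1(w_1-r_2).
\]
The right side is affine in $r_2$. It is nonpositive at $r_2=0$ because $h_2w_2\le h_1w_1$, and at $r_2=w_2$ because $w_2\le w_1$. So it is nonpositive throughout. It follows that $\Pr(Y>\ell_1+x)\,(r_1(x)-r_2(x))$ is non-increasing in $x$. It vanishes at $x=\delta$, so $r_1(0)\ge r_2(0)$.
\end{proof}

\end{document}
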